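# How Many Particles Survive Unbalanced Sobolev Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced Sobolev Descent (USD) carries a source distribution $q$ to a target $p$ by moving particles and either reweighting them or killing and duplicating them. We ask how many of the initial particles still count when the descent is over. We answer this in the limit of many particles, for the exact Sobolev-Fisher critic and every reaction rate $\alpha$. The final weights are dominated in convex order by the importance weights $p/q$. Their variance is at most $4\alpha\,\mathrm{SF}^2(p,q)$, so the Sobolev-Fisher discrepancy bounds the cost of USD as the $\chi^2$ divergence does for importance sampling. In the birth-death implementation, the fraction of distinct survivors lies between $\Theta/18$ and $\Theta(9+3\log(1/\Theta))$, where $2\Theta=1-\alpha\,\mathrm{SF}^2(p,\frac{p+q}{2})$, and both orders occur. No constant depends on the dimension, the curvature or a spectral gap. For a target within distance $\varepsilon$ of a set of codimension $k>2$, the effective sample size per particle has order $\varepsilon^{k-2}$, against $\varepsilon^k$ for importance sampling. For product distributions in dimension $d$ there is a sharp transition at $\alpha=e^{-I_*d}$, where $I_*$ is the Chernoff information. At exponentially smaller rates almost all particles survive, and at exponentially larger rates almost none do.

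## 1 Introduction

Particle methods such as Sobolev descent [2] and the Maximum Mean Discrepancy (MMD) flow [3] approximate a target $p$ by moving a sample from a source $q$. Each particle keeps its weight throughout. Unbalanced optimal transport [4] also lets mass appear and disappear, and Mroueh and Rigotti [1] built Unbalanced Sobolev Descent on this idea. The critic $u_t$ of their Sobolev-Fisher discrepancy between $p$ and the current distribution $q_t$ solves
$$p-q_t=-\operatorname{div}(q_t\nabla u_t)+\alpha u_tq_t. \tag{1}$$
A particle moves with velocity $\nabla u_t$ (advection), and its weight grows at rate $\alpha u_t$ (reaction). In a second implementation, modelled on [5], the weights stay equal and the reaction kills and duplicates particles.

For a kernel estimate of the critic, it is shown in [1] that the reaction steepens the decrease of the MMD. That result concerns $q_t$ and does not show what the reaction does to the sample. Uneven weights inflate the sampling error. In the birth-death implementation, two copies of a particle never separate, because the advection has no noise, so the number of distinct particles can only decrease.

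The two extreme cases are understood. Without reaction nothing is lost. Without advection USD is importance sampling, whose weights have variance $\chi^2(p\|q)$ [6, 7]. In between, a weight is the exponential of an integral of critics along a trajectory, and there is no formula for it in terms of $p$ and $q$.

In this paper we bound these weights from both sides by static quantities. We show that advection never makes them more uneven (Theorem 1) and that the initial Sobolev-Fisher discrepancy bounds their variance (Theorem 2). We then introduce the *Sobolev-Fisher overlap*, which limits how even they can be (Theorem 3) and determines the number of survivors up to a logarithm (Theorem 4). Finally we obtain sharp orders for thin targets and sharp exponents in high dimension.

All results concern the solution of (1), which is the critic that the kernel and neural algorithms of [1] estimate. We do not analyze the error of those estimates.

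## 2 The Exact Descent and its Weights

### 2.1 Advection-Reaction along the Mixture Path

Let $\mathcal X$ be a compact Riemannian manifold without boundary, for instance $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. This replaces the boundary condition of [1]. Let $q>0$ and $p\ge0$ be smooth probability densities, which we identify with their measures, and let $\alpha>0$. For a density $\nu$ and $f,g\in H^1(\mathcal X)$, set
$$\langle f,g\rangle_\nu=\int\big(fg+\alpha^{-1}\nabla f\cdot\nabla g\big)\,d\nu,\qquad \|f\|_\nu^2=\langle f,f\rangle_\nu .$$
The Sobolev-Fisher discrepancy, in the form of [1, Proposition 1], is given by
$$\alpha\,\mathrm{SF}^2(p,\nu)=\sup_f\Big\{2\int f\,d(p-\nu)-\|f\|_\nu^2\Big\}.$$
Dropping the gradient term shows that $\alpha\,\mathrm{SF}^2(p,q)\le\chi^2(p\|q)$.

By (1), the distribution of the weighted particles satisfies $\partial_tq_t=p-q_t$. In the time variable $s=1-e^{-t}\in[0,1)$ it is therefore
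$$\nu_s=(1-s)q+sp .$$
The critic is $u_t=(1-s)r_s/\alpha$, where $r_s$ solves
$$\langle r_s,f\rangle_{\nu_s}=\int f\,d(p-q)\quad\text{for all }f\in H^1. \tag{2}$$
By elliptic regularity, $r_s(x)$ is smooth on $[0,1)\times\mathcal X$.

**Definition 1 (Exact USD).** The position $X_s(x)$ and weight $w_s(x)$ of the particle started at $x$ solve
$$\partial_sX_s=\alpha^{-1}\nabla r_s(X_s),\qquad \partial_sw_s=r_s(X_s)\,w_s,\qquad X_0=x,\quad w_0=1.$$

Each $X_s$ is a diffeomorphism, and the method of characteristics gives
$$\int f(X_s)\,w_s\,dq=\int f\,d\nu_s\quad\text{for all bounded measurable }f. \tag{3}$$

**Remarks.** a) Equal masses are no restriction. For a target $ap$ with $a>0$, we have $q_t=M_t\nu_s$, where $M_t=e^{-t}+a(1-e^{-t})$ and $s=a(1-e^{-t})/M_t$. Then $\alpha u_t=\dot M_t/M_t+\dot s\,r_s$. The trajectories are unchanged, and all weights are multiplied by $M_t\to a$. b) Since $\int r_s\,d\nu_s=0$, the variants of [1] with and without conservation of mass coincide. Normalizing the critic only changes the clock.

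### 2.2 The Growth Rate is a Markov Average

For $g\in L^2(\nu_s)$, define $R_sg\in H^1$ by $\langle R_sg,f\rangle_{\nu_s}=\int gf\,d\nu_s$ for all $f$. Put
$$P_s=R_s(p/\nu_s),\qquad Q_s=R_s(q/\nu_s).$$

**Proposition 1 (Growth Rates and Final Weights).** *The operator $R_s$ is symmetric on $L^2(\nu_s)$, preserves positivity and fixes constants. The functions $P_s,Q_s$ are nonnegative, have mean one under $\nu_s$, and satisfy*
$$sP_s+(1-s)Q_s=1,\qquad r_s=P_s-Q_s,\qquad P_s=1+(1-s)r_s,\qquad Q_s=1-sr_s .$$
*In particular $-\frac1{1-s}\le r_s\le\frac1s$. As $s\to1$, $w_s$ converges pointwise and boundedly to a function $w$ with $\int w\,dq=1$, and*
$$w_s\ge\max(1-s,\;s\,w). \tag{4}$$

We call $w$ the *final weight*. The effective sample size per particle [6] is $\mathrm{ESS}=1/\int w^2dq$.

These quantities govern the error of the weighted implementation. Run Definition 1 from $n$ independent points of law $q$, and take a kernel equal to one on the diagonal, with mean embedding $\mu$. By (3), the expected squared MMD between the weighted sample and $p$ tends to $(\int w^2dq-\|\mu(p)\|^2)/n$ as $s\to1$. This exceeds the error of $n$ independent draws from $p$ by exactly $\mathrm{Var}_q(w)/n$.

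## 3 The Sobolev-Fisher Discrepancy Controls the Weights

### 3.1 USD is Never Worse than Importance Sampling

**Theorem 1 (Convex Order).** *For every $\alpha>0$ and every continuous convex $\phi:[0,\infty)\to\mathbb R$,*
$$\int\phi(w)\,dq\le\int\phi(p/q)\,dq .$$

Thus the variance, the entropy $\int w\log w\,dq$ and the essential supremum of the weights are all at most those of importance sampling. This holds although the advection steers every particle towards higher growth rates. As $\alpha\to\infty$ we have $w\to p/q$ in $L^2(q)$ (Appendix B), so the bound is attained in the limit.

### 3.2 The Variance of the Weights

Theorem 1 does not say how much the advection gains. The next result does.

**Theorem 2 (Variance Bound).** *For every $\alpha>0$,*
$$\mathrm{Var}_q(w)\le4\alpha\,\mathrm{SF}^2(p,q),\qquad\text{and hence}\qquad \mathrm{ESS}\ge\frac1{1+4\alpha\,\mathrm{SF}^2(p,q)} .$$

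**Remarks.** a) The right side is the value of the first critic problem, so it is available before any particle moves. b) It is a negative Sobolev norm of $p-q$, and can stay bounded while $\chi^2(p\|q)\to\infty$. c) The limit $\alpha\to\infty$ shows that the constant $4$ cannot be replaced by a number below $1$.

The proof uses an identity for the decay of the discrepancy along the descent. That identity controls the *third* moment of the positive part of $r_s$. By (4), a particle with a large final weight $w$ must have grown by a fixed factor within a time of order $1/w$. Such growth contributes order $w^2$ to the third moment.

## 4 The Sobolev-Fisher Overlap and the Survivors

### 4.1 A Limit on What Advection Can Gain

**Definition 2 (Sobolev-Fisher Overlap).**
$$\Theta=\min_{f\in H^1}\big\{\|f\|_q^2+\|1-f\|_p^2\big\}.$$

The overlap is small when a function of small gradient energy separates $p$ from $q$. Without the gradient terms it would equal $\int\frac{pq}{p+q}$.

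**Proposition 2 (Overlap and Discrepancy).** *We have*
$$\Theta=\tfrac12\Big(1-\alpha\,\mathrm{SF}^2\big(p,\tfrac{p+q}2\big)\Big)\ \ge\ \frac1{2+\alpha\,\mathrm{SF}^2(p,q)} .$$

**Theorem 3 (Overlap and Weights).** *We have $\int\min(1,w)\,dq\ge\Theta/3$. For $\Theta\le\theta\le1$,*
$$\int\min(1,\theta w)\,dq\le\Theta\Big(9+3\log\frac\theta\Theta\Big).$$
*Consequently $\mathrm{ESS}\le40\,\Theta$.*

### 4.2 Counting the Survivors of the Birth-Death Process

We use the continuous-time form of [1, Algorithm 2], driven by the exact critic. Start $n$ independent particles with law $q$ and move them by $X_s$. A particle at $y$ rings at rate $|r_s(y)|$, and then picks a partner uniformly among the $n$ particles. If $r_s(y)>0$, the partner is replaced by a copy of the ringing particle. If $r_s(y)<0$, the ringing particle is replaced by a copy of the partner. Let $D^n_s$ be the number of distinct positions at time $s$.

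**Theorem 4 (Fraction of Survivors).** *The limit $S=\lim_{s\to1}\lim_{n\to\infty}\mathbb E D^n_s/n$ exists, and*
$$\tfrac16\int\min(1,w)\,dq\le S\le\int\min(1,w)\,dq. \tag{5}$$
*Therefore*
$$\frac\Theta{18}\le S\le\Theta\Big(9+3\log\frac1\Theta\Big).$$
*Moreover $S\ge1-4\sqrt{1-2\Theta}$.*

**Remarks.** Neither order in $\Theta$ can be improved. As $\alpha\to\infty$, the right side of (5) tends to $\int\min(p,q)$, which is at most $2\Theta$. Corollary 2 below gives targets with $S\asymp\Theta\log(1/\Theta)$.

## 5 Relation to Previous Work

Table 1 in Appendix A compares USD with its two extreme cases. The analyses in [1, 2] concern the decrease of the MMD, as do the recent convergence results of Tian et al. [10] for Sobolev descent and of Chizat et al. [11] for kernel discrepancy flows. Our question is about the particles that realize a given path of distributions. The mixture path already appears in [2], and at $\alpha=0$ the exact descent is Moser's construction [9]. The case without advection is treated in [6, 7, 8].

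Transport is also combined with reweighting in [12, 13, 14], and Wasserstein-Fisher-Rao flows are approximated by sequential Monte Carlo in [22]. The closest quantitative results we know bound the error of the unweighted flow by an integrated residual, in Kullback-Leibler divergence [14] or in Hellinger distance [15]. For square-integrable observables, [15] assumes a bounded density ratio. The Hellinger estimate cannot give a variance bound here: $\int_0^1\|r_s\|_{L^2(\nu_s)}ds$ never exceeds $\pi$ (see (8) below), while $\mathrm{Var}_q(w)$ can be arbitrarily large. Likewise, Peyre's comparison of $W_2$ with $\dot H^{-1}$ [16], adapted to USD, gives only $\int(\sqrt w-1)^2dq\le\alpha\,\mathrm{SF}^2(p,q)$. We use a version of his argument for the weights of moderate size. The new part of Theorem 2 is the control of the large ones.

Rotskoff et al. [5] prove a law of large numbers and a central limit theorem for birth-death descent. They caution that the number of particles needed may grow with the dimension. Corollary 3 establishes exponential growth for exact USD. The mean-field step in the proof of Theorem 4 is standard [5, 17], and the survival formula is Kendall's [18].

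The overlap is a parallel sum of quadratic forms in the sense of [19], evaluated at the constant function. The duality between capacity and energy in Corollary 1 is classical. The coupling in Corollary 3 is in the spirit of the mean-difference estimates of [20].

## 6 Applications

**Capacity Replaces Volume.** For a nonempty open set $O$, let
$$\mathrm{Cap}(O)=\inf\{\|f\|_q^2:\ f\ge1\text{ a.e. on }O\}.$$
Over targets supported in $O$, the best effective sample size of importance sampling is $q(O)$. For USD it is the capacity, up to absolute constants.

**Corollary 1.** *Taking the supremum over smooth probability densities $p$ supported in $O$,*
$$\tfrac14\,\mathrm{Cap}(O)\le\sup_p\mathrm{ESS}\le40\,\mathrm{Cap}(O).$$

**Targets Near a Low-Dimensional Set.** Let $q=1$ on $\mathbb T^d$, and fix $\alpha>0$ and $k\in(0,d]$. Let $\sigma$ be a probability measure with $\sigma(B(x,\rho))\asymp\rho^{d-k}$ for $x\in\operatorname{supp}\sigma$ and $0<\rho\le1$. An example is the uniform measure on a closed submanifold of codimension $k$. Let $p$ be the convolution of $\sigma$ with a standard mollifier of radius $\varepsilon\le1/4$. Importance sampling then has effective sample size of order $\varepsilon^k$.

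**Corollary 2.** *Up to constants independent of $\varepsilon$:*

| | $k<2$ | $k=2$ | $k>2$ |
|---|---|---|---|
| $\mathrm{ESS}$ and $\Theta$ | $1$ | $1/\log\frac1\varepsilon$ | $\varepsilon^{k-2}$ |
| $S$ | $1$ | $\log\log\frac1\varepsilon\,/\log\frac1\varepsilon$ | $\varepsilon^{k-2}\log\frac1\varepsilon$ |

So advection is worth exactly two codimensions. USD reaches a hypersurface with a positive fraction of its particles, however sharply the target is concentrated. It cannot do so for a curve in three dimensions.

**Product Distributions in High Dimension.** Let $p=p_1^{\otimes d}$ and $q=q_1^{\otimes d}$ on $\mathbb T^d$, where $p_1\ne q_1$ are smooth positive probability densities on the circle. Their Chernoff information is
$$I_*=-\min_{0\le\beta\le1}\log\int q_1^{1-\beta}p_1^\beta>0 .$$

**Corollary 3.** *Let $\alpha=e^{-\kappa d+o(d)}$ with $\kappa\ge0$, and let $d\to\infty$.*

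1. *If $\kappa\le I_*$, then $S=e^{-(I_*-\kappa)d+o(d)}$ and $\mathrm{ESS}\le e^{-(I_*-\kappa)d+o(d)}$.*
2. *If $\kappa>I_*$, then $S\to1$.*

Chernoff's theorem [21] gives $\int\min(p,q)=e^{-I_*d+o(d)}$. Hence, for a reaction rate that is fixed or polynomially small in $d$, the survivors decay with the same exponent as if the particles did not move at all.

## 7 Conclusion

With the exact critic, the reaction rate leaves the path of distributions unchanged but decides how many particles carry it. We bounded the variance of the weights by the Sobolev-Fisher discrepancy at the start of the path. We determined the number of survivors, up to a necessary logarithm, from the discrepancy at its midpoint. The best constant in Theorem 2 lies in $[1,4]$ and remains open. So does the extension to regularized critics and to critics estimated from the moving particles.

## References

[1] Y. Mroueh, M. Rigotti. Unbalanced Sobolev descent. NeurIPS, 2020. arXiv:2009.14148.

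[2] Y. Mroueh, T. Sercu, A. Raj. Sobolev descent. AISTATS, 2019.

[3] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.

[4] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. An interpolating distance between optimal transport and Fisher-Rao metrics. Found. Comput. Math., 2018.

[5] G. Rotskoff, S. Jelassi, J. Bruna, E. Vanden-Eijnden. Global convergence of neuron birth-death dynamics. arXiv:1902.01843.

[6] A. Kong, J. S. Liu, W. H. Wong. Sequential imputations and Bayesian missing data problems. J. Amer. Statist. Assoc., 1994.

[7] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. Statist. Sci., 2017.

[8] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[9] J. Moser. On the volume elements on a manifold. Trans. Amer. Math. Soc., 1965.

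[10] C. Tian, B. K. Sriperumbudur, A. Gretton, Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884.

[11] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[12] S. Vaikuntanathan, C. Jarzynski. Escorted free energy simulations: improving convergence by reducing dissipation. Phys. Rev. Lett., 2008.

[13] M. Arbel, A. G. D. G. Matthews, A. Doucet. Annealed flow transport Monte Carlo. arXiv:2102.07501.

[14] M. S. Albergo, E. Vanden-Eijnden. NETS: a non-equilibrium transport sampler. arXiv:2410.02711.

[15] R. OuYang et al. Few-step Boltzmann generators via scalable likelihood flow maps. arXiv:2606.29110.

[16] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM Control Optim. Calc. Var., 2018.

[17] P. Del Moral, L. Miclo. A Moran particle system approximation of Feynman-Kac formulae. Stochastic Process. Appl., 2000.

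[18] D. G. Kendall. On the generalized "birth-and-death" process. Ann. Math. Statist., 1948.

[19] W. N. Anderson, R. J. Duffin. Series and parallel addition of matrices. J. Math. Anal. Appl., 1969.

[20] G. Menz, A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. Ann. Probab., 2014.

[21] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist., 1952.

[22] F. R. Crucinio, S. Pathiraja. Sequential Monte Carlo approximations of Wasserstein-Fisher-Rao gradient flows. arXiv:2506.05905.

# Supplementary Material

## A Summary Table

| | No reaction | USD | No advection |
|---|---|---|---|
| $\mathrm{Var}_q(w)$ | $0$ | $\le\min(4\alpha\,\mathrm{SF}^2,\chi^2)$ | $\chi^2$ |
| Order of $S$ | $1$ | between $\Theta$ and $\Theta\log\frac1\Theta$ | $\int\min(p,q)$ |
| Best ESS for a target in $O$ | $1$ | $\asymp\mathrm{Cap}(O)$ | $q(O)$ |

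*Table 1: USD between Sobolev descent and importance sampling.*

## B Proofs

We write $a^\pm$ for positive and negative parts, and set
$$\ell=\frac pq,\qquad g_s=\frac{p-q}{\nu_s},\qquad e(s)=\|r_s\|_{\nu_s}^2=\sup_f\Big\{2\int f\,d(p-q)-\|f\|_{\nu_s}^2\Big\}.$$
Then $r_s=R_sg_s$ and $\alpha\,\mathrm{SF}^2(p,\nu_s)=(1-s)^2e(s)$.

**Proof of Proposition 1.** Symmetry follows from $\int g\,R_sf\,d\nu_s=\langle R_sg,R_sf\rangle_{\nu_s}$, and $R_s1=1$ by definition. If $g\ge0$, testing with $f=(R_sg)^-$ gives $-\|f\|_{\nu_s}^2\ge0$, so $R_sg\ge0$. The statements about $P_s,Q_s,r_s$ follow by linearity.

The bounds on $r_s$ show that $w_s/(1-s)$ is nondecreasing and $w_s/s$ is nonincreasing. This gives the limit $w$, inequality (4), and $w_s\le2\max w_{1/2}$ for $s\ge1/2$. Finally $\int w\,dq=1$ by (3) and bounded convergence. ∎

**Proof of Theorem 1.** Both $w$ and $\ell$ are bounded and have mean one under $q$. It therefore suffices to treat $\phi(y)=(y-c)^+$ with $c\ge0$.

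Let $A=\{w>c\}$, $m(s)=\int_Aw_s\,dq$ and $\varphi_s=R_s\mathbf 1_{X_s(A)}$. Then $0\le\varphi_s\le1$. By (3) and the symmetry of $R_s$,
$$m(s)=\int\varphi_s\,d\nu_s,\qquad m'(s)=\int_{X_s(A)}r_s\,d\nu_s=\int\varphi_s\,g_s\,d\nu_s .$$
Choose a Neyman-Pearson test of level $q(A)$. This is a function $0\le\varphi^*\le1$ with $\int\varphi^*dq=q(A)$ which, for some $z\ge0$, equals $1$ on $\{\ell>z\}$ and $0$ on $\{\ell<z\}$. Put $m^*(s)=\int\varphi^*d\nu_s$.

The function $g_s=\frac{\ell-1}{1+s(\ell-1)}$ is increasing in $\ell$. With $z_s=\frac{z-1}{1+s(z-1)}$, we thus have $(\varphi_s-\varphi^*)(g_s-z_s)\le0$. Integrating against $\nu_s$ gives
$$(m-m^*)'\le z_s\,(m-m^*).$$
Since $m(0)=m^*(0)$, Grönwall's lemma gives $m\le m^*$ on $[0,1)$. Letting $s\to1$,
$$\int(w-c)^+dq=\int_Aw\,dq-c\,q(A)\le\int\varphi^*(\ell-c)\,dq\le\int(\ell-c)^+dq .\qquad∎$$

**The limit $\alpha\to\infty$.** Let $L_sf=\nu_s^{-1}\operatorname{div}(\nu_s\nabla f)$. Then $L_sr_s=\alpha(r_s-g_s)=R_sL_sg_s$ is bounded uniformly in $\alpha$ and in $s\le s_1<1$. By elliptic regularity, so is $\nabla r_s$. Hence $X_s\to\mathrm{id}$ and $w_s\to\nu_s/q$ uniformly on $[0,s_1]\times\mathcal X$. Since $|r_s|\le P_s+Q_s$, we have $\int|w-w_s|\,dq\le2(1-s)$. Also $w\le\max\ell$ a.e. by Theorem 1. It follows that $w\to\ell$ in $L^2(q)$.

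**Proof of Theorem 2.**

*Step 1: decay of the discrepancy.* Differentiating (2) in $s$ gives $\langle\partial_sr_s,f\rangle_{\nu_s}=\langle r_s,f\rangle_q-\langle r_s,f\rangle_p$. Since $e(s)=\int r_s\,d(p-q)$,
$$e'(s)=\langle\partial_sr_s,r_s\rangle_{\nu_s}=\|r_s\|_q^2-\|r_s\|_p^2 .$$
Together with $e=(1-s)\|r_s\|_q^2+s\|r_s\|_p^2$, this gives $(1-s)e'=e-\|r_s\|_p^2$. Therefore
$$-\frac d{ds}\big[(1-s)^{3/2}e(s)\big]=\sqrt{1-s}\,\Big(\tfrac12e(s)+\|r_s\|_p^2\Big). \tag{6}$$

*Step 2: a cubic term.* Test the equation defining $P_s$ with $(r_s^+)^2$, and use $\nabla P_s=(1-s)\nabla r_s$:
$$\|r_s\|_p^2\ge\int(r_s^+)^2dp=\int P_s(r_s^+)^2d\nu_s+\frac{2(1-s)}\alpha\int r_s^+|\nabla r_s|^2d\nu_s\ge\int P_s(r_s^+)^2d\nu_s .$$
Also $e(s)\ge\int r_s^2d\nu_s$. Integrating (6) and using (3), we obtain
$$\alpha\,\mathrm{SF}^2(p,q)=e(0)\ge\int J\,dq,\qquad J=\int_0^1\sqrt{1-s}\,\Big(\tfrac12r_s^2+P_s(r_s^+)^2\Big)w_s\,ds. \tag{7}$$
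In $J$ and in the next step, $r_s$ and $P_s$ are evaluated at $X_s$.

*Step 3: every trajectory satisfies $(w-1)^2\le4J$.* Where $r_s>0$, we have both $P_s\ge1$ and $P_s=r_s+Q_s\ge r_s$.

Suppose $w\le1$. We have $\partial_s\sqrt{w_s}=\frac12r_s\sqrt{w_s}$ and $\int_0^1(1-s)^{-1/2}ds=2$. By Cauchy-Schwarz,
$$(\sqrt w-1)^2\le\tfrac12\int_0^1\sqrt{1-s}\;r_s^2\,w_s\,ds\le J .$$
Multiplying by $(\sqrt w+1)^2\le4$ proves the claim.

Suppose $1\le w\le6$. The same argument applies with $r_s^+$ in place of $r_s$. Using $P_s\ge1$ where $r_s>0$,
$$(\sqrt w-1)^2\le\tfrac12\int_0^1\sqrt{1-s}\,(r_s^+)^2w_s\,ds\le J/3 .$$
The claim follows from $(\sqrt6+1)^2<12$.

Suppose $w\ge6$, and let $s_*=27/(8w)\le9/16$. By (4), $w_{s_*}^{1/3}\ge3/2$. Since $\partial_sw_s^{1/3}=\frac13r_sw_s^{1/3}$, Hölder's inequality gives
$$\frac12\le\frac13\,s_*^{2/3}\Big(\int_0^{s_*}(r_s^+)^3w_s\,ds\Big)^{1/3}.$$
The integral is thus at least $27/(8s_*^2)=\frac8{27}w^2$. Using $P_s\ge r_s$, we get $4J\ge\frac{32}{27}\sqrt{1-s_*}\,w^2$. With $y=1/w$, it remains to check that
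$$\tfrac{32}{27}\sqrt{1-27y/8}\ge(1-y)^2\quad\text{for }0\le y\le\tfrac16 .$$
The left side is concave and the right side is convex, so the endpoints suffice. There the inequality reads $32/27\ge1$ and $8\sqrt7/27\ge25/36$, and both hold.

Combining Step 3 with (7) proves the theorem. ∎

The remaining proofs use a one-parameter version of the overlap. For $0<s<1$, let
$$\Theta_s=\min_f\big\{(1-s)\|f\|_q^2+s\|1-f\|_p^2\big\},\qquad\text{so that }\Theta=2\Theta_{1/2}.$$

**Lemma 1.** *The minimizer is $f=sP_s$, and*
$$\frac{\Theta_s}{s(1-s)}=\int Q_s\,dp=\int P_s\,dq=\langle P_s,Q_s\rangle_{\nu_s}=1-s(1-s)e(s)\ \ge\ \frac1{1+s\,e(0)}. \tag{8}$$
*Moreover $\min(s,1-s)\,\Theta\le\Theta_s\le\min\big(\Theta,\,s(1-s)\big)$.*

**Proof.** The objective equals $\|f\|_{\nu_s}^2-2s\int f\,dp+s$. It is minimized by $sP_s$, with value $s\int(1-sP_s)\,dp=s(1-s)\int Q_s\,dp$. The definitions of $P_s$ and $Q_s$ give the next two equalities. For the last equality, expand $\langle1+(1-s)r_s,\,1-sr_s\rangle_{\nu_s}$ and use $\langle1,r_s\rangle_{\nu_s}=0$.

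For the inequality in (8), note that
$$\|P_0\|_q^2=\int P_0\,dp=1+e(0). \tag{9}$$
Given $f$, put $y=\int f\,dp=\langle P_0,f\rangle_q$. By Cauchy-Schwarz, the objective is at least $\frac{1-s}{1+e(0)}y^2+s(1-y)^2$. The minimum of this over $y$ is $\frac{s(1-s)}{1+se(0)}$.

The comparisons with $\Theta$ follow by comparing the objectives. The constant function $f=s$ gives $\Theta_s\le s(1-s)$. ∎

**Proof of Proposition 2.** Take $s=1/2$ in (8). ∎

**Proof of Theorem 3.**

*Lower bound.* By (3), $\int|w-1|\,dq\le\int_0^1\!\int|P_s-Q_s|\,d\nu_s\,ds$. The functions $w,P_s,Q_s$ have mean one under their respective measures, so this is equivalent to
$$\int\min(1,w)\,dq\ge\int_0^1\!\!\int\min(P_s,Q_s)\,d\nu_s\,ds. \tag{10}$$
Since $\max(P_s,Q_s)\le1/\min(s,1-s)$, we have $\min(P_s,Q_s)\ge\min(s,1-s)P_sQ_s$. Since $\nabla P_s\cdot\nabla Q_s\le0$, Lemma 1 gives
$$\int P_sQ_s\,d\nu_s\ge\langle P_s,Q_s\rangle_{\nu_s}\ge\frac\Theta{\max(s,1-s)} .$$
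So the right side of (10) is at least $2\Theta\int_0^{1/2}\frac s{1-s}ds=(2\log2-1)\Theta\ge\Theta/3$.

*Upper bound.* Let $f=P_{1/2}/2=1-Q_{1/2}/2$ be the minimizer in Definition 2. Then $0\le f\le1$, and (8) gives $\int f\,dq=\int(1-f)\,dp=\Theta$. Along each trajectory, for $s_1<1$,
$$1\le f(X_0)+\int_0^{s_1}\alpha^{-1}|\nabla f\cdot\nabla r_s|(X_s)\,ds+\big(1-f(X_{s_1})\big).$$
By (4), $\min(1,\theta w)\le\zeta(s)w_s$ for every $s$, where $\zeta(s)=\min(\frac1{1-s},\frac\theta s)$. Multiply the last display by $\min(1,\theta w)$ and apply this bound in each term at its own time. Integrating with (3) and letting $s_1\to1$, we get
$$\int\min(1,\theta w)\,dq\le\Theta+\theta\Theta+\int_0^1\zeta(s)\,\alpha^{-1}\!\int|\nabla f||\nabla r_s|\,d\nu_s\,ds. \tag{11}$$

Since $\nu_s\le p+q$, we have $\alpha^{-1}\int|\nabla f|^2d\nu_s\le\Theta$. The minimizer $sP_s$ of $\Theta_s$ has gradient $s(1-s)\nabla r_s$, so
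$$\alpha^{-1}\int|\nabla r_s|^2d\nu_s\le\frac{\Theta_s}{s^2(1-s)^2}.$$
Substitute $\tau=\log\frac s{1-s}$, for which $d\tau=\frac{ds}{s(1-s)}$ and $s(1-s)\le e^{-|\tau|}$. By Cauchy-Schwarz and Lemma 1, the last term of (11) is at most
$$\Theta\int_{\mathbb R}\zeta\,\omega\,d\tau,\qquad\omega(\tau)=\min\big(1,\ \Theta^{-1/2}e^{-|\tau|/2}\big).$$
Let $L=\log(\theta/\Theta)\ge0$. On $\tau\le\log\theta$ we have $\zeta\le2$, and the integral of $\omega$ there is $2+L$. On $\tau\ge\log\theta$ we have $\zeta\le\theta+\theta e^{-\tau}$, so this part of $\int\zeta\omega\,d\tau$ is at most
$$\theta\big(L+2+2\log(1/\theta)\big)+1\le L+3 .$$
Thus $\int\zeta\omega\,d\tau\le7+3L$, and the right side of (11) is at most $\Theta(9+3L)$.

*Effective sample size.* We may assume $40\Theta\le1$. Take $\theta=40\Theta$ and use $\min(1,y)\ge y-y^2/4$. This gives
$$40\Theta-400\Theta^2\int w^2dq\le(9+3\log40)\Theta\le21\Theta .$$
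Hence $\int w^2dq\ge19/(400\Theta)\ge1/(40\Theta)$. ∎

**Proof of Theorem 4.** We use Kendall's formula [18]. Let $Z$ be a linear birth-death process with $Z_0=1$ and continuous per capita rates. If its per capita death rate is $\delta_s$, then
$$\mathbb P(Z_s>0)=\Big(1+\int_0^s\frac{\delta_v}{\mathbb EZ_v}\,dv\Big)^{-1}. \tag{12}$$

Label each particle by the initial position of its ancestor. The initial positions are almost surely distinct and $X_s$ is injective, so $D^n_s$ is the number of labels present. Fix $s_1<1$, and put
$$b_s=r_s\circ X_s,\qquad B=\sup_{s\le s_1}\|b_s\|_\infty,\qquad c_s=\int r_s^+d\nu_s=\int r_s^-d\nu_s\le1 .$$
For each ordered pair $(i,j)$ with labels $x_i,x_j$, particle $j$ takes the label of particle $i$ at rate $(b_s^+(x_i)+b_s^-(x_j))/n$.

*Step 1: the law of the labels.* Let $\eta_s$ be the empirical measure of the labels. Summing over pairs shows that, for $|\varphi|\le1$,
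$$\eta_s(\varphi)=\eta_0(\varphi)+\int_0^s\big[\eta_v(b_v\varphi)-\eta_v(b_v)\eta_v(\varphi)\big]dv+M_s ,$$
where $M$ is a martingale. Jumps have size at most $2/n$ and total rate at most $nB$, so $\mathbb EM_s^2\le4B/n$. The measure $\bar\eta_s=w_sq$ satisfies the same equation with $M=0$, and $\bar\eta_s(b_s)=0$. Therefore $\Delta_s=\sup_{|\varphi|\le1}\mathbb E|\eta_s(\varphi)-\bar\eta_s(\varphi)|$ obeys
$$\Delta_s\le\frac{1+2\sqrt B}{\sqrt n}+2B\int_0^s\Delta_v\,dv .$$
By Grönwall's lemma, $\mathbb E|\eta_s(b_s^\pm)-c_s|=O(n^{-1/2})$ uniformly on $[0,s_1]$.

*Step 2: one family.* Let $x$ be the initial position of the first particle, and let $N_s$ count the particles with label $x$. This count jumps by $\pm1$ at rate
$$N_s\big(b_s^\pm(x)+\eta_s(b_s^\mp)\big)-N_s^2\,|b_s(x)|/n .$$
Given $x$, let $Z$ be the linear birth-death process with per capita birth rate $b_s^+(x)+c_s$ and death rate $b_s^-(x)+c_s$. Its mean is $w_s(x)$. Couple $N$ and $Z$ so that, while they agree, they make each jump together at the smaller of the two rates.

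By Step 1, the probability that they separate by time $s_1$, before $Z$ exceeds $K$, is $O(Kn^{-1/2}+K^2/n)$. Comparison with a pure birth process of rate $2B$ gives $\mathbb P(\sup_{s\le s_1}Z_s>K)\le e^{2B}/K$. Let $n\to\infty$ and then $K\to\infty$. By exchangeability,
$$\mathbb ED^n_{s_1}/n=\mathbb P(N_{s_1}>0)\longrightarrow\int\pi_{s_1}dq,\qquad\pi_s(x)=\mathbb P(Z_s>0\mid x).$$
As $s\to1$, $\pi_s$ decreases to a limit $\pi_1$. So $S$ exists and equals $\int\pi_1\,dq$.

*Step 3: the survival probability.* Markov's inequality gives $\pi_s\le\min(1,w_s)$, and hence $\pi_1\le\min(1,w)$.

For the converse, assume $w>0$. Since $\partial_s(1/w_s)=(b_s^--b_s^+)/w_s$, formula (12) can be written for $s_1\ge1/2$ as
$$\frac1{\pi_{s_1}}=1+\int_0^{1/2}\frac{b_s^-+c_s}{w_s}ds+\frac1{w_{s_1}}-\frac1{w_{1/2}}+\int_{1/2}^{s_1}\frac{b_s^++c_s}{w_s}ds .$$
In the first integral use $b_s^-\le1/(1-s)$ and $w_s\ge1-s$. In the second use $b_s^+\le1/s$ and $w_s\ge sw$. The integrals are then at most $1+\log2$ and $(1+\log2)/w$. Hence
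$$\frac1{\pi_1}\le(2+\log2)\Big(1+\frac1w\Big)\le\frac6{\min(1,w)} .$$
This proves (5), and Theorem 3 with $\theta=1$ gives the two-sided bound in $\Theta$.

*Step 4: large overlap.* Each ring removes at most one label, and rings occur at total rate $n\,\eta_s(|b_s|)$. By Step 1,
$$1-S\le\int_0^1\!\!\int|r_s|\,d\nu_s\,ds\le\int_0^1\sqrt{e(s)}\,ds .$$
Since $\nu_s\ge2\min(s,1-s)\,\nu_{1/2}$, the variational formula for $e$ gives $e(s)\le e(1/2)/(2\min(s,1-s))$. So the last integral is at most $2\sqrt{e(1/2)}=4\sqrt{1-2\Theta}$. ∎

**Proof of Corollary 1.** If $f\ge1$ a.e. on $O$ and $p$ is supported in $O$, using $\min(f,1)$ in Definition 2 gives $\Theta\le\|f\|_q^2$. Theorem 3 then gives the upper bound.

For the lower bound, the functions $P_0=R_0(p/q)$ form a convex subset of $H^1$ as $p$ ranges over the admissible targets. Let $h$ be the element of least norm $\|\cdot\|_q$ in its closure. By (9),
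$$E:=\|h\|_q^2=\inf_p\big(1+\alpha\,\mathrm{SF}^2(p,q)\big)\ge1 .$$
Minimality gives $\int h\,dp=\langle h,P_0\rangle_q\ge E$ for every admissible $p$. So $h\ge E$ a.e. on $O$, and $\mathrm{Cap}(O)\le\|h/E\|_q^2=1/E$. By Theorem 2, $\sup_p\mathrm{ESS}\ge1/(4E)\ge\mathrm{Cap}(O)/4$. ∎

**Proof of Corollary 2.** Let $\Lambda=\int_\varepsilon^1\rho^{1-k}d\rho$. The claims are
$$\mathrm{ESS}\asymp\Theta\asymp\Lambda^{-1},\qquad S\asymp\Lambda^{-1}\log(2+\Lambda).$$

Here $P_0=G*p$, where $G$ is the Green function of $I-\alpha^{-1}\Delta$ on $\mathbb T^d$. It satisfies the classical estimate $G(x)\asymp\int_{|x|}^{\sqrt d}\rho^{1-d}d\rho$. Thus $G\in L^{1+1/d}$, and
$$P_0(x)\asymp\int_0^{\sqrt d}p(B(x,\rho))\,\rho^{1-d}d\rho .$$
We have $p\lesssim\varepsilon^{-k}$ everywhere, and $p(B(x,\rho))\asymp\rho^{d-k}$ for $x\in\operatorname{supp}p$ and $3\varepsilon\le\rho\le\sqrt d$. Since $\varepsilon^{2-k}\lesssim\Lambda$, it follows that $P_0\asymp\Lambda$ on $\operatorname{supp}p$. By (9), $1+e(0)\asymp\Lambda$.

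Let $F=P_0/\min_{\operatorname{supp}p}P_0$. Using $\min(F,1)$ in Definition 2 gives $\Theta\le\|F\|_q^2\lesssim1/\Lambda$. Proposition 2 and Theorems 2 and 3 now give $\mathrm{ESS}\asymp\Theta\asymp1/\Lambda$. Theorem 4 gives $\Lambda^{-1}\lesssim S\lesssim\Lambda^{-1}\log(2+\Lambda)$.

It remains to gain the logarithm in the lower bound when $\Lambda$ is large. On $\operatorname{supp}p$ we have $sP_s\le1\le F$. Outside it $\nu_s$ is constant, so $sP_s$ and $F$ both solve $\Delta h=\alpha h$. By the maximum principle, $sP_s\le F$ everywhere. Since $\|P_0\|_{L^{1+1/d}}\le\|G\|_{L^{1+1/d}}$,
$$\int_{\{P_s>1\}}P_s\,dq\le\int(F/s)^{1+1/d}dq\lesssim(s\Lambda)^{-1-1/d}.$$
On the other hand, (8) gives $\int P_s\,dq\gtrsim(s\Lambda)^{-1}$ when $s\Lambda\ge1$. Where $P_s\le1$ we have $Q_s\ge1$. So, for a large constant $C_1$ and $C_1/\Lambda\le s\le1/2$,
$$\int\min(P_s,Q_s)\,d\nu_s\ge\frac12\int_{\{P_s\le1\}}P_s\,dq\gtrsim\frac1{s\Lambda}.$$
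Inserting this in (10) and using (5) gives $S\gtrsim\Lambda^{-1}\log\Lambda$ for large $\Lambda$. ∎

**Proof of Corollary 3.** Constants $C$ depend only on $p_1$ and $q_1$.

*Upper bound on $\Theta$.* Take $f=p/(p+q)$ in Definition 2. Then $\nabla f=f(1-f)\nabla\log\ell$ and $|\nabla\log\ell|^2\le Cd$. Since $\frac{pq}{p+q}\le q^{1-\beta}p^\beta$ for all $\beta\in[0,1]$,
$$\Theta\le\int\frac{pq}{p+q}\Big(1+\frac{|\nabla\log\ell|^2}{4\alpha}\Big)\le\Big(1+\frac{Cd}\alpha\Big)e^{-I_*d}. \tag{13}$$

*Lower bound on $\Theta$.* Let
$$\psi(\beta)=\log\int q_1^{1-\beta}p_1^\beta,\qquad \rho_\beta=q_1^{1-\beta}p_1^\beta e^{-\psi(\beta)}.$$
The strictly convex function $\psi$ vanishes at $0$ and $1$, and has its minimum $-I_*$ at some $\beta_*\in(0,1)$. The function $\beta\psi'-\psi$ is increasing, the function $(\beta-1)\psi'-\psi$ is decreasing, and both equal $I_*$ at $\beta_*$.

Fix $\delta>0$ and let $T_\beta=\{|d^{-1}\log\ell-\psi'(\beta)|\le\delta\}$. Write $\rho_\beta^{\otimes d}$ as $q\,\ell^\beta e^{-d\psi}$ for $\beta\le\beta_*$, and as $p\,\ell^{\beta-1}e^{-d\psi}$ for $\beta\ge\beta_*$. This gives
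$$\rho_\beta^{\otimes d}\le e^{(I_*+\delta)d}(p+q)\quad\text{on }T_\beta. \tag{14}$$

Define $Y_\beta\in\mathbb T^d$ by applying the quantile function of $\rho_\beta$ on $[0,1)$ to $d$ independent uniform variables, the same ones for all $\beta$. Then $Y_\beta$ has law $\rho_\beta^{\otimes d}$, and $|\partial_\beta Y_\beta|^2\le Cd$. The process $d^{-1}\log\ell(Y_\beta)$ is an average of independent, uniformly bounded and uniformly Lipschitz functions of $\beta$, with mean $\psi'(\beta)$. By the law of large numbers on a finite grid, the event $\mathcal E=\{Y_\beta\in T_\beta\text{ for all }\beta\}$ has probability tending to one.

Let $f$ be the minimizer in Definition 2, and let $V=f(Y_1)-f(Y_0)$. By Cauchy-Schwarz along the path and (14),
$$\mathbb E[V^2\mathbf 1_{\mathcal E}]\le K\,\alpha^{-1}\!\int|\nabla f|^2d(p+q),\qquad K=C\alpha d\,e^{(I_*+\delta)d}.$$
The three numbers $f(Y_0)$, $V$ and $1-f(Y_1)$ sum to one. By Cauchy-Schwarz again,
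$$\Theta\ge\mathbb E\Big[\Big(f(Y_0)^2+\frac{V^2}K+(1-f(Y_1))^2\Big)\mathbf 1_{\mathcal E}\Big]\ge\frac{\mathbb P(\mathcal E)}{2+K}. \tag{15}$$

If $\kappa\le I_*$, then (13) and (15) give $\Theta=e^{-(I_*-\kappa)d+o(d)}$, since $\delta$ is arbitrary. Theorems 3 and 4 give the first claim. If $\kappa>I_*$, choose $\delta<\kappa-I_*$. Then $K\to0$, so $\Theta\to1/2$ by (15) and Proposition 2. The last bound of Theorem 4 gives $S\to1$. ∎
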